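# Wind-Up in Constrained Posterior Sampling: How Typical Is a Stress Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Posterior Sampling (CPS) imposes hard constraints on a diffusion model by projecting the denoised estimate at every step. One of its intended uses is stress testing, where the constraints are rare under the data. We ask how much less typical its output is than the most likely feasible sample. For Gaussian data and convex constraints, we compare the Mahalanobis distances of these two points from the mean in the limit of many steps. The injected noise decides the worst-case ratio. Below the DDPM noise level the ratio is infinite, and above that level it is 1. At the DDPM level it is

$$2-\frac{2\pi^2+o(1)}{\log\kappa},$$

where $\kappa$ is the condition number of the covariance. In contrast, recomputing the noise estimate, projecting the latents, or projecting only at the end gives a ratio of order at least $\sqrt{\kappa/\log\kappa}$. The threshold is not specific to Gaussians. For every compactly supported distribution, CPS with less than DDPM noise answers a request for an above-average value with the largest value in the support.

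## 1 Introduction

Suppose a grid operator asks a generative model for a day whose electricity demand exceeds a high threshold. Many series satisfy this request, and most are implausible. A useful stress test should be about as unusual as the constraint requires, and no more.

Narasimhan et al. [1] introduced CPS for such tasks, with the goal of producing typical feasible samples. At each step it moves the posterior mean toward the constraint set and recombines the result with the old noise estimate. Their convergence theorem concerns deterministic sampling with a single feasible point, so the question of which feasible point is selected does not arise. Their algorithm leaves the amount of injected noise as an input. They also observe that recomputing the noise estimate harms sample quality, and offer a hypothesis for this effect.

We study which feasible point CPS selects. The old noise estimate turns out to store the earlier corrections, including those from constraints that have since become slack. In control theory this is called *integrator wind-up* [19]. **We make three contributions:**

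1. We determine the worst-case loss of typicality for Gaussian data at every noise level. At the DDPM level we obtain the sharp second-order term, which is attained by constraints $Ax\le0$ in three dimensions (Theorems 4.3 and 4.4).
2. We prove that CPS with at least DDPM noise beats three natural alternatives by a factor polynomial in $\kappa$ in the worst case (Theorem 4.5).
3. We extend the failure below the threshold to all compactly supported data, and the guarantee above it to smooth strongly log-concave data (Theorem 4.6).

## 2 Preliminaries

**Notations.** The data law $p$ on $\mathbb R^n$ has mean $\mu$. We write $|\cdot|$ for the Euclidean norm, $P$ for the Euclidean projection onto the constraint set $\mathcal C$, and $d(x)=|Px-x|$. For $p=\mathcal N(\mu,\Sigma)$, set

$$\|x\|^2=x^\top\Sigma^{-1}x,\qquad x^*=\arg\min_{x\in\mathcal C}\|x-\mu\|,\qquad r=\|x^*-\mu\|.$$

Thus $x^*$ is the most likely feasible sample, and $r$ measures how rare the constraint is.

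**Example I.** Let $p=\mathcal N(-L(2,1),\operatorname{diag}(1,1/3))$ with $L$ large, and impose $x_1+x_2\ge0$. The conditional law lies within $O(1)$ of $\frac L4(1,-1)$. So does the output of CPS with exact projection, DDPM noise and many steps. Now add the constraint $x_1\ge0$, which the conditional law already satisfies with probability tending to one. The output of CPS moves to $\frac{\sqrt2L}{4}(1,-1)+O(1)$. Appendix A.2 gives the calculation.

### 2.1 Diffusion Models and CPS

Let $1=\bar\alpha_0>\bar\alpha_1>\dots>\bar\alpha_T>0$. CPS starts from $z_T\sim\mathcal N(0,I)$. At step $t$ it computes the posterior mean $m=\mathbb E[z_0\mid z_t]$ and the noise estimate $\hat\epsilon=(z_t-\sqrt{\bar\alpha_t}\,m)/\sqrt{1-\bar\alpha_t}$. It then sets

$$\hat m=\arg\min_x\big\{|x-m|^2+\gamma(t)\Pi(x)\big\},\qquad z_{t-1}=\sqrt{\bar\alpha_{t-1}}\,\hat m+\sqrt{1-\bar\alpha_{t-1}-\sigma_t^2}\;\hat\epsilon+\sigma_t\xi .$$

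Here $\Pi$ penalizes constraint violation and $\xi$ is fresh standard Gaussian noise. The output is $x^{\rm gen}=z_0$. We use the exact posterior mean and the usual noise family [3],

$$\sigma_t^2=\eta^2\,\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t}\Big(1-\frac{\bar\alpha_t}{\bar\alpha_{t-1}}\Big),\qquad\eta\ge0 .$$

Deterministic DDIM is $\eta=0$ and DDPM [2] is $\eta=1$. Any fixed $\eta>1$ is admissible once the steps are small.

### 2.2 Related Work

#### 2.2.1 Analyses of Training-free Samplers

Updates that retain the noise estimate also appear in [5, 6], while Projected Diffusion Models [4] project the latents. For linear observations, Liang et al. [7] bound the bias of zero-shot samplers through score mismatch, and Aghapour et al. [8] bound it by a conditional mutual information. Porteous et al. [9] give a Feynman–Kac formula for the bias of diffusion posterior sampling. They also note that its guidance does not shrink with the step size, a feature CPS shares. Li et al. [10] study the bias of repeated projection on a half-line. Rochman-Sharabi and Louppe [11] separate the mixing error of a project–renoise scheme from its bias.

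Injected noise is known to correct earlier sampling errors [12], and strong guidance is known to favor the edge of the support [13]. To our knowledge, no earlier result bounds the loss of typicality of such a sampler by a universal factor over all convex sets and covariances, or identifies the threshold $\eta=1$ for it.

#### 2.2.2 Tools from Convex Optimization

The bound 2 for a curve that approaches every point of a convex set is a classical consequence of Fejér monotonicity [14]. Gupta et al. [15] found the order $\sqrt{\log\kappa}$ for lengths of gradient curves of quadratics. Lemma A.3 is an analogue for squared distances to convex sets, with the constant we need. Spirals appear as extremal descent curves in [16]. Comparing later iterates with an earlier one is a device of Shamir and Zhang [17]. The coordinates in Section 3 come from stochastic localization [18].

> **Problem Setup.** The *typicality ratio* $\rho(\kappa)$ of a sampler is the infimum of the numbers $\rho$ such that
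> $$\limsup_{T\to\infty}\mathbb E\|x^{\rm gen}-\mu\|\le\rho\,r+K$$
> for every dimension $n$, every Gaussian law with $\kappa^{-1}I\preceq\Sigma\preceq I$, and every nonempty closed convex $\mathcal C$. The constant $K$ may depend on $\rho$, $n$, $\kappa$ and the sampler, but not on $\mu$, $\Sigma$ or $\mathcal C$. The goal is to determine $\rho(\kappa)$ for CPS.

## 3 Method: CPS as an Integrator

Index the steps by $j=T-t\in\{0,\dots,N\}$, where $N=T-1$. Put

$$s_j=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad y_j=\frac{\sqrt{\bar\alpha_t}}{1-\bar\alpha_t}z_t,\qquad\Delta_j=s_{j+1}-s_j,\qquad h=\max_j\frac{\Delta_j}{s_j}.$$

The posterior mean is $m_j=m(s_j,y_j)$, where $m(s,y)$ is the mean of the law proportional to $e^{\langle y,x\rangle-s|x|^2/2}p(dx)$. Write $v_j=\hat m_j-m_j$ for the correction.

We have $\hat\epsilon=(y_j-s_jm_j)/\sqrt{s_j}$ and $\sigma_t^2/(1-\bar\alpha_{t-1})=\eta^2\Delta_j/s_{j+1}$. Hence CPS is exactly

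$$y_{j+1}=s_{j+1}\hat m_j+\chi_j(y_j-s_jm_j)+\eta\sqrt{\Delta_j}\,\xi_j,\qquad\chi_j=\sqrt{1+(1-\eta^2)\Delta_j/s_j},\tag{1}$$

with $y_0\sim\mathcal N(0,s_0(1+s_0)I)$ and $x^{\rm gen}=\hat m_N$.

At high noise, (1) is approximately $y_{j+1}=\chi_jy_j+s_{j+1}v_j$. Past corrections are therefore amplified if $\eta<1$, retained if $\eta=1$, and forgotten if $\eta>1$. For Gaussian data, exact projection and $\eta=1$, we will show that the early iterates follow the flow

$$\dot x(\tau)=\Sigma\big(Px(\tau)-x(\tau)\big),\qquad x(0)=\mu.\tag{2}$$

This flow converges to a point $x_\infty\in\mathcal C$, which need not be $x^*$.

## 4 Theoretical Results

**Assumption 4.1.** The set $\mathcal C$ is nonempty, closed and convex. The penalty $\Pi:\mathbb R^n\to[0,\infty]$ is convex, lower semicontinuous and zero exactly on $\mathcal C$. The coefficients satisfy $\gamma(t)\ge\gamma_0$ for a fixed $\gamma_0>0$. The limit $T\to\infty$ is taken along any sequence of schedules with $s_0\to0$, $h\to0$ and $s_N=S\ge2$ fixed.

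For convex constraint functions, this covers the hinge penalty and the exponential coefficients of [1]. It also covers *exact projection*, $\hat m=Pm$, where $\Pi=\infty$ outside $\mathcal C$.

**Assumption 4.2.** The data law is $\mathcal N(\mu,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold, and write $\operatorname{err}(x)=\limsup_{T\to\infty}(\mathbb E\|x^{\rm gen}-x\|^2)^{1/2}$.*

*(a) If $\eta>1$, then $\operatorname{err}(x^*)\le K_\eta\sqrt{n(1+\log\kappa)}$, where $K_\eta$ depends only on $\eta$.*

*(b) If $\eta=1$, then $\operatorname{err}(x^*)\le r+\sqrt n\,(5+\log_2\kappa)$. With exact projection, also $\operatorname{err}(x_\infty)\le\sqrt n\,(5+\log_2\kappa)$.*

*(c) Let $\eta<1$, $p=\mathcal N(0,1)$ and $\mathcal C=[r,\infty)$ with $r>0$. With exact projection, every schedule with $h\le1$ gives*

$$\mathbb E\,x^{\rm gen}\ge\frac r5\,(s_0+h)^{-(1-\eta^2)/2}.$$

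**Implications.** The bound in (a) does not depend on the rarity or the number of the constraints. Part (c) shows that more steps can hurt. On a geometric schedule with $s_0=1/T$, deterministic CPS overshoots the threshold by a factor of order at least $\sqrt{T/\log T}$. The proof is in Appendix A.1.

**Theorem 4.4.** *The typicality ratio of CPS with exact projection is*

$$\rho(\kappa)=\begin{cases}\infty,&0\le\eta<1,\\[4pt]2-\dfrac{2\pi^2+o(1)}{\log\kappa}\quad\text{as }\kappa\to\infty,&\eta=1,\\[8pt]1,&\eta>1.\end{cases}$$

*For $\eta=1$, we have $\rho(1)=1$ and $1<\rho(\kappa)<2$ for every $\kappa>1$. The asymptotic lower bound is attained by polyhedral cones in $\mathbb R^3$.*

**Implications.** With DDPM noise, a request for an $r$-sigma event can return an event of nearly $2r$ sigma, and to leading order nothing worse. Any fixed increase in the noise removes this loss, at the same cost per step. In the extremal example, successive constraints push the iterate half a turn along a logarithmic spiral. The proof is in Appendix A.2.

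**Theorem 4.5.** *Fix $\eta\ge0$ and use exact projection. Consider the following samplers:*

1. *CPS with noise correction, which recomputes $\hat\epsilon$ from $\hat m$;*
2. *unconstrained steps, each followed by projection of $z_{t-1}$;*
3. *unconstrained sampling followed by one projection.*

*Each has $\rho(\kappa)\ge\frac14\sqrt{\kappa/\Lambda}$, where $\Lambda=1+(1+\eta^2)(\pi+\log\kappa)$. One linear equality in $\mathbb R^2$ suffices.*

**Implications.** Noise correction reduces the weight of $v_j$ in (1) from $s_{j+1}$ to $O(\Delta_j)$. The corrections then have too little influence while the high-variance directions are being decided. Theorems 4.4 and 4.5 thus give a provable mechanism consistent with the ablation in [1]. The proof is in Appendix A.3.

**Theorem 4.6.** *Suppose Assumption 4.1 holds.*

*(a) Let $p$ have compact support, let $|a|=1$, and put $b^+=\max_{x\in\operatorname{supp}p}\langle a,x\rangle$. Let $\mathcal C=\{x:\langle a,x\rangle\ge b\}$ with $\langle a,\mu\rangle<b<b^+$. Then $\langle a,x^{\rm gen}\rangle\to b^+$ in probability if and only if $\eta<1$.*

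*(b) Let $p\propto e^{-U}$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$, and let $x^*$ minimize $U$ on $\mathcal C$. If $\eta>1$, then $\limsup_{T\to\infty}\mathbb E|x^{\rm gen}-x^*|^2$ is bounded by a constant depending only on $n,\kappa,\eta,S$.*

**Implications.** Below the DDPM level, a threshold slightly above the mean produces the most extreme value in the support, whatever the penalty. Above that level, CPS locates the constrained mode of strongly log-concave data, however far into the tail it lies. The proof is in Appendix A.4.

**Limitations.** We assume an exact denoiser and convex constraints, and we report no experiments. Apart from Theorem 4.3(c), the results are limits in $T$ without rates, and the number of steps needed may depend on $\kappa$ and $\mathcal C$. The positive results locate the output but do not assert that it has the conditional law.

## 5 Conclusion

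The retained noise estimate makes CPS an integral controller. This memory accounts for its advantage over other projection schemes and also for its bias toward extreme samples. In the many-step limit, injecting slightly more than DDPM noise keeps the advantage and removes the leading-order bias.

**Future work.** It remains to find the best $\eta$ for a fixed number of steps, and the worst-case ratio at $\eta=1$ for a fixed number of inequalities.

## Appendix A: Proofs

We use three elementary facts throughout.

First, let $\Gamma(m)=\min_x\{|x-m|^2+\gamma_0\Pi(x)\}$. This function is continuous and vanishes exactly on $\mathcal C$. Strong convexity of the objective defining $\hat m_j$ gives

$$|\hat m_j-x|^2\le|m_j-x|^2-\max\{|v_j|^2,\Gamma(m_j)\}\qquad(x\in\mathcal C).\tag{3}$$

In particular, $|v_j|\le d(m_j)$.

Second, moving the origin to a point $c$ replaces $y_j$ by $y_j-s_jc$ and preserves (1). The initial value still tends to zero in every moment.

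Third, put $\beta_j=1-\chi_j$. For $\eta\ge1$,

$$\frac{\eta^2-1}{2}\,\frac{\Delta_j}{s_j}\le\beta_j\le(\eta^2-1)\frac{\Delta_j}{s_j},\qquad\sum_{s\le s_j<s'}\frac{\Delta_j}{s_j}\to\log\frac{s'}s\quad(0<s<s'\le S).\tag{4}$$

For $\eta<1$, Bernoulli's inequality gives

$$\chi_j\ge(s_{j+1}/s_j)^\theta,\qquad\theta=(1-\eta^2)/2.\tag{5}$$

### A.1 Proof of Theorem 4.3

Take $\mu=0$. Put $A_j=\Sigma^{-1}+s_jI$, $\|x\|_j^2=x^\top A_jx$ and $w_j=1+s_j$. Let $Q$ be the projection onto $\mathcal C$ in the norm $\|\cdot\|$. Since $y_j=A_jm_j$, recursion (1) becomes

$$A_{j+1}m_{j+1}=s_{j+1}\hat m_j+\chi_j\Sigma^{-1}m_j+\eta\sqrt{\Delta_j}\,\xi_j.\tag{6}$$

Assumption 4.2 gives

$$\max\{1,w_j/\kappa\}\,\|x\|^2\le\|x\|_j^2\le w_j\|x\|^2,\qquad w_j|x|^2\le\|x\|_j^2.\tag{7}$$

We use the energy inequality (10) of Lemma A.1 and the asymptotic feasibility of Lemma A.2, both proved below. By Lemma A.2, we may replace $x^{\rm gen}$ by $m_N$ in parts (a) and (b).

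**Part (a).** Define $\mathcal E_j=\mathbb E\|Qm_j\|^2-r^2$. Optimality of $x^*$ gives $\mathcal E_j\ge\mathbb E\|Qm_j-x^*\|^2\ge0$.

Fix $s_*\in(0,1)$. By Lemma A.2, $\chi_j\mathbb E\|m_j\|^2=r^2+\mathcal E_j+o(1)$ uniformly over $s_j\ge s_*$. For $s_k\ge s_*$, (10) and (4) therefore give

$$\frac{\mathbb E\|m_l-x\|_l^2}{w_l}+\sum_{j=k}^{l-1}\frac{\beta_j}{w_{j+1}}\big(\mathcal E_j+r^2-\mathbb E\|x\|^2\big)\le\frac{\mathbb E\|m_k-x\|_k^2+\eta^2n}{w_k}+o(1).\tag{8}$$

Take $x=x^*$. Then $\limsup_T\sum_{s_*\le s_j<1}\beta_j\mathcal E_j$ is bounded independently of $s_*$, while the total weight grows like $\log(1/s_*)$. Choose $s_*$ small enough that, for all large $T$, some index $k$ with $s_*\le s_k<1$ has $\mathcal E_k\le1$. At this index, $\mathbb E\|m_k-x^*\|_k^2\le2+o(1)$.

Let $i_1$ be the largest integer with $2^{i_1+1}\le S$. For $0\le i\le i_1$, let $k_i$ minimize $\mathcal E_j$ over the block $B_i=\{j:2^i\le s_j<2^{i+1}\}$. Set $k_{i_1+1}=N$. By (4), $\sum_{j\in B_i}\beta_j/w_{j+1}$ is comparable to $2^{-i}$, with constants depending only on $\eta$. We now apply (8) three times, for large $T$.

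First, use $x=x^*$ from $k$ to the end of $B_0$. This gives $\mathcal E_{k_0}\le K_\eta n$.

Second, for $i<i_1$, use $x=Qm_{k_i}$ from $k_i$ to the end of $B_{i+1}$. The summands from $B_i$ are nonnegative by the choice of $k_i$. Hence $\mathcal E_{k_{i+1}}\le\mathcal E_{k_i}+K_\eta n$, and so

$$\mathbb E\|Qm_{k_i}-x^*\|^2\le\mathcal E_{k_i}\le K_\eta n(i+1).\tag{9}$$

Third, use $x=Qm_{k_i}$ from $k_i$ to $k_{i+1}$, and discard the terms $\mathcal E_j\ge0$. Together with (7) and (9), this gives

$$\mathbb E\|m_{k_{i+1}}-Qm_{k_i}\|^2\le K_\eta n(i+1)\min\{1,\kappa2^{-i}\}.$$

Apply (9) at $i=\min\{i_1,\lceil\log_2\kappa\rceil\}$ and add the remaining increments by Minkowski's inequality. The total is at most $K_\eta\sqrt{n(1+\log\kappa)}$.

**Part (b).** Here $\beta_j=0$. Fix $s_*\in(0,1)$. Let $k_0$ be the last index with $s_j\le s_*$, and for $i\ge1$ let $k_i$ be the last index with $w_j\le2^i$.

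Whenever $k_i<N$, we have $w_{k_{i+1}}\ge2^i$ and $w_{k_{i+1}}/w_{k_i}\le2+o(1)$. Applying (10) with $x=Qm_{k_i}$, followed by (7), gives

$$\mathbb E\|m_{k_{i+1}}-m_{k_i}\|^2\le n\min\{1,\kappa2^{-i}\}+o(1).$$

Summing the square roots yields

$$(\mathbb E\|m_N-m_{k_0}\|^2)^{1/2}\le\sqrt n\,(5+\log_2\kappa)+o(1).$$

Inequality (10) from $0$ to $k_0$, with $x=x^*$, gives $\mathbb E\|m_{k_0}-x^*\|^2\le(1+s_*)r^2+ns_*+o(1)$. Letting $s_*\to0$ proves the first claim.

For exact projection, fix $\tau>0$ and let $J$ be the first index with $s_1+\dots+s_J\ge\tau$. It exists for large $T$, and $s_J\le s_0+h(s_0+\tau)\to0$. Recursion (6) reads

$$m_{j+1}=m_j+s_{j+1}A_{j+1}^{-1}(Pm_j-m_j)+\sqrt{\Delta_j}\,A_{j+1}^{-1}\xi_j .$$

Up to index $J$, the steps $s_{j+1}$ tend to zero and $A_{j+1}^{-1}\to\Sigma$ uniformly. The maximal partial sum of the noise tends to zero in $L^2$ by Doob's inequality. Since $P$ is Lipschitz, the discrete Grönwall inequality gives $m_J\to x(\tau)$ in $L^2$, where $x(\cdot)$ solves (2).

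By Lemma A.3, $x(\tau)\to x_\infty\in\mathcal C$. Inequality (10) from $J$ to $k_0$ gives

$$\mathbb E\|m_{k_0}-x_\infty\|^2\le(1+s_*)\|x(\tau)-x_\infty\|^2+ns_*+o(1).$$

Letting $\tau\to\infty$ and $s_*\to0$ proves the second claim.

**Part (c).** Write $\bar m_j=\mathbb Em_j$, so that $\bar m_0=0$. By (6) and Jensen's inequality,

$$(1+s_{j+1})\bar m_{j+1}\ge(\chi_j+s_{j+1})\bar m_j+s_{j+1}(r-\bar m_j)_+ .$$

Since $\chi_j\ge1$, we get $\bar m_j\ge0$ and $(r-\bar m_{j+1})_+\le(r-\bar m_j)_+/(1+s_{j+1})$. Let $J$ be the first index with $s_1+\dots+s_J\ge1$. Then $\bar m_J\ge r/2$ and $s_J\le2(s_0+h)$.

The weighted AM–GM inequality gives $(\chi_j+s_{j+1})/(1+s_{j+1})\ge\chi_j^{1/(1+s_{j+1})}$. By (5) and $h\le1$,

$$\bar m_N\ge\frac r2\exp\Big(\theta\int_{s_J}^S\frac{ds}{s(1+2s)}\Big)\ge\frac r2(3s_J)^{-\theta}\ge\frac r5(s_0+h)^{-\theta}.$$

Finally, $x^{\rm gen}\ge m_N$. ∎

**Lemma A.1.** *Let $\eta\ge1$ and $k\le l$. Let $x\in\mathcal C$ be square integrable and determined by the iterates up to index $k$. Then*

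$$\begin{aligned}\frac{\mathbb E\|m_l-x\|_l^2}{w_l}&+\sum_{j=k}^{l-1}\frac{\mathbb E\big[s_{j+1}\Gamma(m_j)+\beta_j(\chi_j\|m_j\|^2-\|x\|^2)\big]}{w_{j+1}}\\&\le\frac{\mathbb E\|m_k-x\|_k^2}{w_k}+\eta^2n\Big(\frac1{w_k}-\frac1{w_l}\Big).\end{aligned}\tag{10}$$

*Proof.* Let $u$ be the conditional mean of $m_{j+1}-x$ given the past. By (6),

$$A_{j+1}u=s_{j+1}(\hat m_j-x)+\Sigma^{-1}(\chi_jm_j-x).$$

Taking the inner product with $u$ and applying Cauchy–Schwarz gives

$$\|u\|_{j+1}^2\le s_{j+1}|\hat m_j-x|^2+\|\chi_jm_j-x\|^2 .$$

The last term equals $\chi_j\|m_j-x\|^2+\beta_j\|x\|^2-\beta_j\chi_j\|m_j\|^2$. Using (3) and (7), we obtain

$$\|u\|_{j+1}^2\le\frac{w_{j+1}}{w_j}\|m_j-x\|_j^2-s_{j+1}\Gamma(m_j)-\beta_j\big(\|m_j-x\|^2+\chi_j\|m_j\|^2-\|x\|^2\big).\tag{11}$$

The noise adds $\eta^2\Delta_j\operatorname{tr}A_{j+1}^{-1}\le\eta^2n\Delta_j/w_{j+1}$ in expectation. Divide by $w_{j+1}$, use $\Delta_j/w_{j+1}^2\le1/w_j-1/w_{j+1}$, and sum. ∎

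**Lemma A.2.** *Let $\eta\ge1$. Then $\mathbb E|m_j|^4$ is bounded uniformly in $j$ and $T$. For each $s_*>0$, $\max_{s_j\ge s_*}\mathbb E\,d(m_j)^2\to0$.*

*Proof.* Constants here may depend on everything except the schedule. Put $Z_j=\|m_j-x^*\|_j^2$ and $W=1+S$. With $x=x^*$, (11) and (7) give

$$\|u\|_{j+1}^2\le(1+\Delta_j-\beta_j/W)Z_j+\beta_jr^2 .$$

The right side is $1+\Delta_j$ times a convex combination of $Z_j$ and $Wr^2$. Adding centered Gaussian noise of variance $O(\Delta_j)$ gives

$$\mathbb EZ_{j+1}^2\le(1+K\Delta_j)\max\{\mathbb EZ_j^2,\,W^2r^4,\,1\}.$$

Since $\sum_j\Delta_j\le S$, the moment bound follows.

By (10) with $x=x^*$ and (4), the sum of $\mathbb E\Gamma(m_j)$ over $j<N$ with $s_j\ge s_*/2$ is bounded. Given $l$ with $s_l\ge s_*$, one of the preceding $\lceil h^{-1/2}\rceil$ indices, say $k$, therefore has $\mathbb E\Gamma(m_k)=O(\sqrt h)$. The function $\Gamma$ is bounded away from zero on compact sets disjoint from $\mathcal C$. The moment bound then gives $\mathbb E\,d(m_k)^2\to0$, uniformly in $l$.

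Apply (10) from $k$ to $l$ with $x=Qm_k$. Both $s_l-s_k$ and $\sum_{j=k}^{l-1}\beta_j$ are $O(\sqrt h)$, so $\mathbb E\|m_l-Qm_k\|^2\to0$ uniformly. ∎

### A.2 Proof of Theorem 4.4

The case $\eta<1$ follows from Theorem 4.3(c). For $\eta>1$, Theorem 4.3(a) gives $\rho\le1$, and feasibility of the output gives $\rho\ge1$.

Let $\eta=1$. Dilating $\mu$ and $\mathcal C$ by the same factor dilates the flow (2). Theorem 4.3(b) therefore gives

$$\rho(\kappa)=\sup\frac{\|x_\infty-\mu\|}{r},$$

where the supremum is over all instances with $r>0$.

**Upper bound.** Scale so that $r=1$, and write $\|x_\infty-\mu\|=2-\delta$ and $R=\|x_\infty-x^*\|$. We may assume $\delta<1$. By Lemma A.3, the distance from $x(\tau)$ to $x^*$ decreases from $1$ to $R$. The triangle inequality gives $R\ge1-\delta$. Hence $\delta\ge0$, and the quantity $G$ of that lemma satisfies $G\le\frac12(1-R^2)\le\delta$.

Let $\phi$ be the Mahalanobis angle at $x^*$ between $\mu$ and $x_\infty$. Convexity in $R\in[0,1]$ gives

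$$(2-\delta)^2=1+R^2-2R\cos\phi\le\max\{1,\,4\sin^2(\phi/2)\}.$$

Thus $\phi\ge2\arcsin(1-\delta/2)$. The curve stays at distance at least $1-\delta$ from $x^*$, so its length is at least $(1-\delta)\phi$. Lemma A.3 now gives

$$2(1-\delta)\arcsin(1-\delta/2)\le\sqrt\delta\,\Big(2+\sqrt{\tfrac12\log\kappa}\Big).$$

The left side tends to $\pi$ as $\delta\to0$. Hence $\delta$ is bounded away from zero for each $\kappa$, and $\delta\ge(2\pi^2-o(1))/\log\kappa$ uniformly over instances.

**Lower bound.** For large $\kappa$, define $\omega\ge2$ by $\kappa=\omega^8e^{2\pi\omega}$. Take $\Sigma=\operatorname{diag}(1,1,1/\kappa)$ and $\mu=(1,0,0)$.

*Step 1: a planar spiral.* Write $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. For $q\in\mathbb R^2$, define

$$\nu_\phi=\omega^{-3}e^{-\omega\phi}\big(\mathbf e(\phi)-\omega\mathbf e'(\phi)\big),\qquad g(q)=\max\Big\{0,\ \max_{0\le\phi\le\pi}\langle\nu_\phi,q\rangle\Big\}.$$

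The function $g$ is convex, and $|\nu_\phi|^2\le2\omega^{-4}$.

The function $u\mapsto e^{\omega u}(\cos u-\omega\sin u)$ has derivative $-(1+\omega^2)e^{\omega u}\sin u$. Its maximum on $[-\pi,\pi]$ is therefore $1$, attained at $u=0$. Taking $u=\psi-\phi$ shows that, for $R>0$ and $\psi\in[0,\pi]$,

$$g(R\mathbf e(\psi))=\omega^{-3}Re^{-\omega\psi},\qquad\nu_\psi\in\partial g(R\mathbf e(\psi)).$$

Define $\phi(\tau)$ by $e^{2\omega\phi}=1+2\omega^{-4}\tau$, and put $\zeta(\tau)=e^{-\phi/\omega}\mathbf e(\phi)$. Since $\dot\phi=\omega^{-5}e^{-2\omega\phi}$, we have

$$-\dot\zeta=g(\zeta)\nu_\phi\in\partial\big(\tfrac12g^2\big)(\zeta)$$

until $\phi=\pi$. This happens at a time $\tau_1\le\kappa/(2\omega^4)$.

*Step 2: the constraint set.* Put $\varepsilon=\sqrt{\tau_1}/\kappa$. Define $\tilde g\le g$ by retaining finitely many angles in the maximum, including $\phi=0$, so that $g-\tilde g\le\varepsilon$ on the unit disc. Let

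$$\mathcal C=\{(q,u)\in\mathbb R^2\times\mathbb R:u\ge\tilde g(q)\}.$$

This is a polyhedral cone. It contains $0$ but not $\mu$, so $0<r\le1$.

Write the flow (2) as $x(\tau)=(q(\tau),u(\tau))$, and abbreviate $d=d(x(\tau))$. Since $0\in\mathcal C$, we have $\frac{d}{d\tau}\|x\|^2\le-2d^2$. Hence $|q|\le1$ and $\int_0^\infty d^2\,d\tau\le\frac12$.

Since $\mathcal C$ is a cone,

$$\langle Px-x,c\rangle\ge0\qquad(c\in\mathcal C).\tag{12}$$

Taking $c=(0,0,1)$ and using Cauchy–Schwarz gives $0\le u\le\kappa^{-1}\int_0^{\tau_1}d\,d\tau\le\varepsilon$ on $[0,\tau_1]$.

*Step 3: the flow follows the spiral.* The function $F_\tau(q')=\frac12d((q',u(\tau)))^2$ is convex, and $\dot q=-\nabla F_\tau(q)$. Because $u\ge0$, we have $F_\tau\le\frac12g^2$. The two subgradient inequalities give

$$\frac{d}{d\tau}|q-\zeta|^2\le2F_\tau(\zeta)-2F_\tau(q)+g(q)^2-g(\zeta)^2\le g(q)^2-d^2 .$$

The map $(q,u)\mapsto\tilde g(q)-u$ is $\sqrt{1+2\omega^{-4}}$-Lipschitz and nonpositive on $\mathcal C$. Thus $g(q)\le\sqrt{1+2\omega^{-4}}\,d+2\varepsilon$. Young's inequality with parameter $\omega^{-4}$ gives

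$$g(q)^2-d^2\le4\omega^{-4}d^2+8\omega^4\varepsilon^2 .$$

Integrating from $q(0)=\zeta(0)$,

$$|q(\tau_1)-\zeta(\tau_1)|^2\le2\omega^{-4}+8\omega^4\tau_1^2/\kappa^2\le4\omega^{-4}.$$

*Step 4: the flow does not return.* Let $\psi_0=\arctan(1/\omega)$ and $c_0=\mathbf e(\pi+\psi_0)$. The number $\langle\nu_\phi,c_0\rangle$ is a positive multiple of $-\sin\phi$, so $(c_0,0)\in\mathcal C$. By (12), $\langle q(\tau),c_0\rangle$ is nondecreasing. Therefore

$$\|x_\infty-\mu\|\ge\langle q(\tau_1)-q(0),c_0\rangle\ge(1+e^{-\pi/\omega})\cos\psi_0-2\omega^{-2}\ge2-\frac\pi\omega-O(\omega^{-2}).$$

Since $r\le1$ and $\omega\sim(\log\kappa)/(2\pi)$, this matches the upper bound.

**Fixed $\kappa$ and Example I.** If $\Sigma=I$, or if $\mathcal C$ is a half-space, the flow runs along the segment from $\mu$ to $x^*$. In particular $\rho(1)=1$.

For $\kappa>1$, take $\Sigma=\operatorname{diag}(1,1/\kappa)$, $\mu=-(2,1)$ and $\mathcal C=\{x_1\ge0,\ x_1+x_2\ge0\}$. Initially $Px=0$, so $x(\tau)=-(2e^{-\tau},e^{-\tau/\kappa})$ until it reaches $-2^{-1/(\kappa-1)}(1,1)$. From then on, $Px$ lies on the face $x_1+x_2=0$, and the flow moves in direction $(1,1/\kappa)$. This gives

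$$x_\infty=\frac{(\kappa-1)2^{-1/(\kappa-1)}}{\kappa+1}(1,-1),\qquad x^*=\frac{(\kappa-2)_+}{\kappa+1}(1,-1).$$

The first numerator exceeds both $0$ and $\kappa-1-\log2$. Hence $x_\infty\ne x^*$ and $\rho(\kappa)>1$. Setting $\kappa=3$ and dilating by $L$ gives Example I. ∎

**Lemma A.3.** *Under Assumption 4.2, the flow (2) converges to a point $x_\infty\in\mathcal C$, and $\|x(\tau)-x^*\|$ is nonincreasing. With $G=\int_0^\infty d(x(\tau))^2d\tau$,*

$$G\le\tfrac12\big(r^2-\|x_\infty-x^*\|^2\big),\qquad\int_0^\infty\|\dot x\|\,d\tau\le\sqrt G\,\Big(2+\sqrt{\tfrac12\log\kappa}\Big).$$

*Proof.* Put $f(\tau)=d(x(\tau))^2$. The projection inequality and the identity $\nabla d^2=2(x-Px)$ give

$$\frac{d}{d\tau}\|x-x^*\|^2\le-2f,\qquad f'=-2\|\dot x\|^2,\qquad f/\kappa\le\|\dot x\|^2\le f.$$

Thus $f$ is nonincreasing and integrable. Integration by parts gives $\int_0^\infty\tau\|\dot x\|^2d\tau\le G/2$. By Cauchy–Schwarz,

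$$\int_0^1\|\dot x\|\,d\tau\le\sqrt G,\qquad\int_1^\kappa\|\dot x\|\,d\tau\le\sqrt{\tfrac12G\log\kappa}.$$

Where $f>0$, we have $-(\sqrt f)'\ge\|\dot x\|/\sqrt\kappa$. Hence $\int_\kappa^\infty\|\dot x\|\,d\tau\le\sqrt{\kappa f(\kappa)}\le\sqrt G$.

The curve has finite length and $f\to0$, so it converges to a point of $\mathcal C$. Integrating the first differential inequality gives the bound on $G$. ∎

### A.3 Proof of Theorem 4.5

Take $\mu=0$, $\Sigma=\operatorname{diag}(1,1/\kappa)$ and $\varepsilon=1/(2\sqrt\Lambda)$. Put

$$a=(\varepsilon,\sqrt{1-\varepsilon^2}),\qquad a^\perp=(\sqrt{1-\varepsilon^2},-\varepsilon),\qquad\mathcal C=\{x:\langle a,x\rangle=L\}.$$

All three samplers have affine steps, and their means scale linearly in $L$. It suffices to compare $\|\mathbb Ex^{\rm gen}\|$ with $r$ at $L=1$, where $r=(a^\top\Sigma a)^{-1/2}\le1/\varepsilon$.

Put $u_j=\mathbb Ey_j/s_j$, so that $u_0=0$. An unconstrained step is

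$$u_{j+1}=\vartheta_ju_j+(1-\vartheta_j)D_ju_j,\qquad D_j=\operatorname{diag}\Big(\frac{s_j}{1+s_j},\frac{s_j}{\kappa+s_j}\Big),\qquad\vartheta_j=\frac{\chi_js_j}{s_{j+1}}.$$

Here $0\le1-\vartheta_j\le1-\vartheta_j^2\le(1+\eta^2)\Delta_j/s_j$.

Each sampler changes only the $a$-component of this step. For $j\ge1$, that component lies in $[0,1]$ for sampler 1, equals $\sqrt{1+1/s_j}$ for sampler 2, and is $0$ for sampler 3. Since $0\preceq D_j\preceq I$, summing the tangential recursion gives

$$\begin{aligned}|\langle a^\perp,u_N\rangle|&\le(1+\eta^2)\varepsilon\int_0^\infty\Big(\frac1{1+s}-\frac1{\kappa+s}\Big)(1+s^{-1/2})\,ds+o(1)\\&\le\varepsilon(\Lambda-1)+o(1).\end{aligned}$$

The output has mean $P(D_Nu_N)$, and applying $D_N$ adds at most $\varepsilon$ to this bound. Hence $\mathbb Ex^{\rm gen}=a+ca^\perp$ with $|c|\le\varepsilon\Lambda+o(1)$. Its second coordinate is at least $\sqrt3/2-1/4-o(1)$, which exceeds $1/2$ for large $T$. Therefore

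$$\mathbb E\|x^{\rm gen}\|\ge\tfrac12\sqrt\kappa\ge\tfrac14\sqrt{\kappa/\Lambda}\;r.\qquad∎$$

### A.4 Proof of Theorem 4.6

**Part (a).** Suppose $|x|\le R$ on the support of $p$. By (3),

$$2\langle x-m_j,v_j\rangle\ge\Gamma(m_j)\qquad(x\in\mathcal C).$$

Since $\mathcal C$ is a half-space, this forces $v_j=c_ja$ with $c_j\ge0$. It also gives $2c_jd(m_j)\ge\Gamma(m_j)$.

Decompose $y_j=\ell_ja+\tilde y_j$, where

$$\ell_0=0,\qquad\ell_{j+1}=\chi_j\ell_j+s_{j+1}c_j.$$

Define $H_0=y_0$ and $H_{j+1}=\chi_jH_j+\eta\sqrt{\Delta_j}\,\xi_j$. Since $s_{j+1}\ge\chi_js_j$, induction in (1) gives $|\tilde y_j-H_j|\le Rs_j$. Since $\chi_j^2s_j+\eta^2\Delta_j=s_{j+1}$, we also have $\mathbb E|H_j|^2\le n(1+s_0)s_j$.

For $s\le S$ and bounded $\tilde y$, the factor $e^{\langle\tilde y,x\rangle-s|x|^2/2}$ is bounded above and away from zero on the support. Hence, uniformly over such $s$ and $\tilde y$,

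$$\langle a,m(s,\ell a+\tilde y)\rangle\to b^+\qquad(\ell\to\infty).\tag{13}$$

Let $\eta<1$, so that $\ell_j$ is nondecreasing. Since $m(0,0)=\mu\notin\mathcal C$, there are $\ell_*,c_*>0$ such that $c_j\ge c_*$ whenever $s_j\le\ell_*$ and $|y_j|\le2\ell_*$.

Fix a small $s_*$. The number $M$ of indices with $s_*/2\le s_j<s_*$ tends to infinity. By Markov's inequality, with probability $1-O(\sqrt{s_*})$, at least half of them have $|\tilde y_j|\le\ell_*$. On this event, the first index $J$ with $s_J\ge s_*$ satisfies

$$\ell_J\ge\min\{\ell_*,\,Mc_*s_*/4\}=\ell_*$$

for large $T$. By (5), $\ell_N\ge\ell_*(S/(2s_*))^\theta$. As $s_*$ is arbitrary, $\ell_N\to\infty$ in probability. Since $\tilde y_N$ is tight, (13) gives $\langle a,m_N\rangle\to b^+$. In particular, $x^{\rm gen}=m_N$ with probability tending to one.

Let $\eta\ge1$, so that $\chi_j\in[0,1]$. Summation by parts gives

$$\max_j|H_j|\le|y_0|+2\eta\max_j\Big|\sum_{i<j}\sqrt{\Delta_i}\,\xi_i\Big|.$$

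Hence $\max_j|\tilde y_j|$ is tight. When this maximum is at most $B$, (13) provides a number $L_B$ such that $c_j=0$ whenever $\ell_j\ge L_B$. Since $c_j\le d(m_j)\le2R$, we get $\ell_N\le L_B+2RS$. Thus $y_N$ is tight, and $\langle a,x^{\rm gen}\rangle\le\max\{b,\langle a,m_N\rangle\}$ stays away from $b^+$ in probability.

**Part (b).** Take $x^*=0$. Constants $K$ and $c>0$ depend only on $n,\kappa,\eta,S$. Constants $M$ may depend on everything except the schedule.

We use two standard facts about a density whose negative logarithm has Hessian at least $\lambda I$. Its covariance is at most $I/\lambda$ [20]. By integration by parts, its mean squared distance from its mode is at most $n/\lambda$.

Define

$$\Psi(s,y)=K_0+\log\int e^{\langle y,x\rangle-s|x|^2/2-U(x)+U(0)}dx .$$

The exponent vanishes at $0$ and has Hessian between $-(\kappa+S)I$ and $-I$. Its maximizer lies within $\sqrt n$ of $m=m(s,y)$. We can therefore choose $K_0=K_0(n,\kappa,S)$ so that

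$$c(1+|m|^2)\le\Psi\le K(1+|m|^2).$$

Moreover, $\partial_s\Psi\le0$, $\nabla_y\Psi=m$ and $\nabla_y^2\Psi\preceq I/(1+s)$.

Put $g_j=y_j-s_jm_j$. By integration by parts, $g_j$ is the posterior mean of $\nabla U$, so $|g_j-\nabla U(m_j)|\le\kappa\sqrt n$. By (1), the conditional mean of $y_{j+1}-y_j$ is $s_{j+1}v_j+\Delta_jm_j-\beta_jg_j$. Its squared norm is at most

$$\tfrac32s_{j+1}^2|v_j|^2+3|\Delta_jm_j-\beta_jg_j|^2 .$$

Inequality (3) with $x=0$ gives $\langle m_j,v_j\rangle+\frac34|v_j|^2\le-\frac14\Gamma(m_j)$. Write $\Psi_j=\Psi(s_j,y_j)$. Once $\Delta_j\le1$, Taylor's inequality yields

$$\mathbb E[\Psi_{j+1}\mid y_j]\le(1+K\Delta_j)\Psi_j-\tfrac14s_{j+1}\Gamma(m_j)-\beta_j\langle m_j,g_j\rangle+3\beta_j^2|g_j|^2 .$$

We bound the last two terms. Strong convexity and optimality of $0$ on $\mathcal C$ give

$$\langle m_j,g_j\rangle\ge\tfrac12|m_j|^2-K-|\nabla U(0)|\,d(m_j).$$

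The inequality $|\nabla U(0)|\,d(m)\le\frac18(1+|m|^2)$ holds outside a compact set disjoint from $\mathcal C$. It therefore holds everywhere after adding $M\min\{\Gamma(m),1\}$ to its right side. For small $h$, we also have $3\beta_j|g_j|^2\le\frac18(1+|m_j|^2)$.

Fix $s_*>0$. For large $T$, $M\beta_j\le s_{j+1}/4$ whenever $s_j\ge s_*$. Combining these estimates, the numbers $V_j=e^{-Ks_j}\mathbb E\Psi_j$ satisfy

$$V_{j+1}\le(1-c\beta_j)V_j+\beta_j\big(K+M\mathbf 1_{\{s_j<s_*\}}\big).$$

Hence $V_j\le M$ for all $j$, after enlarging $M$. Iterating over $s_j\ge s_*$ and using (4) gives

$$\limsup_{T\to\infty}V_N\le K+M(s_*/S)^c .$$

Let $s_*\to0$. Since $|x^{\rm gen}|\le|m_N|$ by (3), the claim follows. ∎
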